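# Global minimax risk for heterogeneous information fusion under arbitrary branch geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax squared risk for estimating a bounded target from independent Gaussian sources, up to constants that depend only on the number $D$ of response coordinates. The parameter set, response maps, target and observation counts are arbitrary. The risk is given by Le Cam's two-point bound, evaluated at a random pair and corrected by a conditional entropy.

We then show when the correction is bounded and weighted least squares is optimal. This removes the finite-fibre, nonparallel-tangent and scalar-nuisance assumptions from the main theorem of Rasooli and Narimani, and makes its constants uniform as angles and target gaps collapse. With $n$ blocks from an immersive primary source, general smooth auxiliary sources preserve the two-point law up to a count of order $n^2/\log n$, and this order is sharp. Real-analytic sources with finite primary fibres preserve it at every allocation, up to a superpolynomially small term. In all experiments with $D\ge2$, the two-point bound loses at most a logarithm to the power $(D-1)/4$, and this power is attained.

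## 1 Introduction

Several instruments observe one unknown state, and each can be read as often as a budget allows. To divide the budget, one needs the best achievable error as a function of all the counts at once. For nonlinear responses this error is not a local quantity. Distant states can give similar readings, and a rare confusion between them can outweigh the ordinary estimation variance.

Rasooli and Narimani [1] found this function, up to constants, for one family of experiments. A scalar nuisance moves along an immersed curve, which crosses itself finitely often and never tangentially. Each auxiliary source measures the nuisance times a nonnegative amplitude. The risk is then a parametric floor plus the largest target-weighted testing error at a crossing. The constants can degenerate as a crossing angle or a target gap tends to zero. Tangencies and spherical nuisances fall outside the formula, and [1] treats one family of each kind by a separate argument.

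The main theorem below has none of these restrictions. It rests on one additional quantity: the number of distinguishable competitors that are about equally hard to rule out. This number enters through its square root, and its general form is a conditional entropy.

There are four contributions:

1. A risk formula for every Gaussian fusion experiment (Theorem 1).
2. An explicit two-point law for branches with arbitrary contact, attained by least squares (Theorem 2). Its specialization, Corollary 3, contains Theorem 1 of [1].
3. The auxiliary count at which that law can first fail for smooth sources, and its validity at all counts for analytic sources (Theorems 4 and 5).
4. The entropy penalty for an arbitrary set of nuisance directions, and the largest possible penalty (Corollary 6 and Theorem 7).

## 2 Related work and contribution

The closest work is [1]. We take from it the experiment, the aim of retaining the exact Gaussian-tail scale at every allocation, and the amplitude and calibration models. Its alternative pairs and its use of Glaeser's inequality [2] reappear in the proof of Corollary 3.

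Moduli of continuity characterize the risk of linear functionals over convex sets [3, 4]. Cai and Low [5] extend this to finite unions of pairwise intersecting convex sets. Juditsky and Nemirovski [6] obtain near-optimal confidence widths over general finite unions of convex sets. Our mean sets need have no such decomposition. Moreover, the decisive pairs can be many noise units apart, where changing the sample size by a constant factor changes the order of the risk. Yang and Wu [7] obtain exact global constants near nonidentification, for a single growing sample under profile-expansion conditions. Our results give orders, uniformly over maps and allocations.

Combining tests between small cells goes back to Le Cam [8] and Birgé [9]. Goldenshluger, Juditsky and Nemirovski [10] bound the error of a combined test by the spectral norm of a matrix of pairwise risks, a device we use for Theorem 7. Formula (3) resembles the Donsker–Varadhan representation of a principal eigenvalue [11]. Theorem 1 adds a lower bound that matches for every mean set, including the polynomial factor in front of the Gaussian exponential. We know of no earlier characterization of this kind.

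Theorem 2 uses the tangential cone condition from nonlinear inverse problems [12] and a projection inequality familiar from sets of positive reach [13]. Theorem 5 uses resolution of singularities [14], whose statistical applications were developed by Watanabe [15].

## 3 Experiment and a global entropy theorem

Let $\Theta$ be any set and let $T:\Theta\to\mathbb R$ satisfy $0<\Delta:=\sup T-\inf T<\infty$. Source $j\in\{0,\dots,s\}$ supplies $n_j$ independent blocks with law $N(G_j(\theta),I)$, where $G_j:\Theta\to\mathbb R^{D_j}$. Source $0$ is the primary source. Put $n=n_0$ and $D=\sum_jD_j$. By sufficiency, the experiment is

$$
Y\sim N(\mu(\theta),I_D),\qquad \mu(\theta)=\big(\sqrt{n_j}\,G_j(\theta)\big)_{j=0}^s. \tag{1}
$$

An unused source contributes pure noise, and (1) also makes sense for real $n_j\ge0$. The minimax risk is

$$
\mathcal R=\inf_{\hat T}\sup_{\theta}\mathbb E_\theta(\hat T-T(\theta))^2 .
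$$

Write $\rho(\theta,\theta')=\|\mu(\theta)-\mu(\theta')\|$ and let $\Phi$ be the standard normal distribution function. The weight of a pair and the two-point profile are

$$
w(\theta,\theta')=\tfrac14\{T(\theta)-T(\theta')\}^2\,\Phi\{-\rho(\theta,\theta')/2\},\qquad \mathcal P=\sup_{\theta,\theta'}w(\theta,\theta'). \tag{2}
$$

Le Cam's two-point bound gives $\mathcal R\ge\mathcal P$.

The *cell* $Q(\theta)\in\mathbb Z^D$ is obtained by rounding each coordinate of $\mu(\theta)$ to the nearest integer, with ties rounded up. With $\operatorname{Ent}$ denoting Shannon entropy in nats, define

$$
\mathcal V=\sup\ \exp\Big\{\mathbb E\log w(\vartheta,\vartheta')+\tfrac12\operatorname{Ent}\big(Q(\vartheta')\mid\vartheta\big)+\tfrac12\operatorname{Ent}\big(Q(\vartheta)\mid\vartheta'\big)\Big\}. \tag{3}
$$

The supremum is over random pairs $(\vartheta,\vartheta')$ that take finitely many values, all of positive weight.

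**Theorem 1 (global target risk for arbitrary sources).** There are constants $0<c_D\le C_D<\infty$, depending only on $D$, such that

$$
c_D\,\mathcal V\le\mathcal R\le C_D\,\mathcal V \tag{4}
$$

for every parameter set, bounded target, family of response maps and allocation.

Nonrandom pairs give $\mathcal V\ge\mathcal P$. Two further bounds make (3) easy to use. If $\theta_1,\dots,\theta_N$ lie in distinct cells, take $\vartheta=\theta$ fixed and $\vartheta'$ uniform on them. This gives

$$
\mathcal V\ge\sqrt N\,\min_iw(\theta,\theta_i). \tag{5}
$$

In the other direction, put $W(\theta)=\sum_{z\in\mathbb Z^D}\sup_{Q(\theta')=z}w(\theta,\theta')$, with empty suprema equal to zero. Jensen's inequality gives $\mathbb E\log w+\operatorname{Ent}(Q(\vartheta')\mid\vartheta)\le\mathbb E\log W(\vartheta)$. Averaging this with its mirror image yields

$$
\mathcal V\le\sup_{w(\theta,\theta')>0}\sqrt{W(\theta)W(\theta')}. \tag{6}
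$$

### 3.1 Proof mechanism

Two parameters are confused mainly when $Y$ falls near the midpoint of their means. For a fixed parameter, competitors in different cells have nearly disjoint midpoint regions, so their contributions to its risk add. An estimator can protect a parameter with many competitors by moving its decision boundaries outward, but the competitors then pay. At the best compromise, the cost is the geometric mean of the two multiplicities. This explains the factors $\frac12$ in (3).

For the upper bound, we split a prior by cells. The overlap of two cell mixtures is confined to a slab whose thickness is the reciprocal of their distance, which preserves the Mills prefactor. These overlaps, weighted by the loss and normalized, define a random pair whose value in (3) bounds the Bayes risk. Appendix S1 gives the details.

## 4 Branches with arbitrary contact

For compact $\Theta\subset\mathbb R^d$ and continuous sources, let $\hat\theta$ be any Borel minimizer of $\|Y-\mu(\theta)\|$. This is weighted least squares. Denote the maximal risk of $T(\hat\theta)$ by $\mathcal R_{\rm LS}$.

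Fix $K\ge1$. Let $\Theta$ be compact and convex with diameter at most $K$, and let $T$ be Borel. Suppose every $G_j$ is $C^2$ near $\Theta$, and that on $\Theta$

$$
\|G_j''\|\le K,\qquad \|G_0'(\theta)h\|\ge\|h\|/K .
$$

Nothing is assumed about the self-intersections of $G_0$. Source $j$ satisfies the *cone condition* if

$$
\|G_j(b)-G_j(a)-G_j'(a)(b-a)\|\le K\|b-a\|\,\|G_j(b)-G_j(a)\| \tag{7}
$$

for all $a,b\in\Theta$ with $\|b-a\|\le K^{-2}$. Affine maps and $C^2$ immersions satisfy (7) for large $K$. Let $m$ be the total count of the auxiliary sources that do not satisfy it.

**Theorem 2 (two-point law for an immersive primary source).** There are $c,C>0$, depending only on $K,d,D$, such that every allocation with $n\ge1$ satisfies

$$
\mathcal P\le\mathcal R\le\mathcal R_{\rm LS}\le C\,\mathcal P+C\Delta^2\exp\Big(-\frac{c\,n^2}{n+m}\Big). \tag{8}
$$

The last term is $O(\Delta^2/n)$ if $m\le c'n^2/\log n$, for a small constant $c'$. Sources satisfying (7) may have any counts. In many experiments there is a segment along which the target changes and only the primary mean moves. Cutting it into $O(\sqrt n)$ pieces shows that $\mathcal P$ is at least of order $1/n$, so that $\mathcal R\asymp\mathcal P$ in this range.

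### 4.1 The amplitude model without fibre conditions

Let $J$ be a compact interval, let $I\subset\mathbb R^p$ be compact and convex, and let $\theta=(r,b,t)\in J\times I\times[-T_*,T_*]$. The target is $t$. For an index set $\mathcal L\ni0$, the sources are

$$
G_0=\big(r,\ t-q(b)\chi(r),\ \Gamma(b),\ a_0(r)b\big),\qquad
G_j=\begin{cases}(r,\ a_j(r)b),&j\in\mathcal L\setminus\{0\},\\ a_j(r)b,&j\notin\mathcal L.\end{cases} \tag{9}
$$

Assume the following for some $K\ge1$.

1. The sets $I,J$ lie within distance $K$ of the origin. The functions $q,\chi$ are bounded by $K$ and $K$-Lipschitz. Also $K^{-1}\le T_*\le K$ and $\frac12\operatorname{diam}(q(I))\|\chi\|_\infty\le T_*$.
2. The map $\Gamma$ is $C^2$ near $I$, with $\|\Gamma''\|\le K$ and $\|\Gamma'(b)h\|\ge\|h\|/K$ on $I$.
3. Each $a_j$ is nonnegative and $C^2$ on the closed $K^{-1}$-neighborhood of $J$, with $a_j,|a_j'|,|a_j''|\le K$ there. For $j\notin\mathcal L$, $a_j\ge K^{-1}$ on $J$.

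Put $H(r)=\sum_jn_ja_j(r)^2$ and

$$
\mathcal S^*=\sup_{r\in J,\ b,b'\in I}\tfrac14\{q(b)-q(b')\}^2\chi(r)^2\,
\Phi\Big(-\tfrac12\sqrt{n\|\Gamma(b)-\Gamma(b')\|^2+\|b-b'\|^2H(r)}\Big). \tag{10}
$$

**Corollary 3 (uniform risk law at arbitrary contact).** For every nonnegative integer allocation,

$$
\mathcal R\asymp(1+n)^{-1}+\mathcal S^*,
$$

with constants depending only on $K$ and $D$.

The profile $\mathcal S$ of [1] is (10) restricted to $\Gamma(b)=\Gamma(b')$. For a fixed curve with finitely many multiple fibres and nonparallel tangents, $\mathcal S^*$ can be replaced by $\mathcal S$ (Appendix S2.3). This recovers Theorem 1 of [1].

Corollary 3 also covers vector nuisances, tangencies of finite or infinite order, infinitely many crossings, overlapping arcs and near misses. Its constants do not depend on angles or target gaps. One least-squares fit over an enlarged box attains the bound, with no screening or refitting stage.

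## 5 A smooth boundary of the two-point law

The range $m\le c'n^2/\log n$ cannot be enlarged by more than a constant factor.

**Theorem 4 (sharp auxiliary-count threshold).** There is a fixed $C^\infty$ experiment on a rectangle, with an immersive primary source and one scalar auxiliary source, such that along a sequence $n\to\infty$ with $m=\lceil n^2/\log n\rceil$,

$$
\mathcal P\asymp n^{-1/4}(\log n)^{-1/2},\qquad \mathcal R\ge c\,(\log n)^{1/8}\,\mathcal P .
$$

The primary mean is $(r,\Gamma(b))$, where the plane curve $\Gamma$ has a single, perpendicular crossing.

Heavy sampling of the auxiliary source bends one rescaled branch until its centre of curvature lies on the other branch. Many competitors are then equally close, and (5) applies.

### 5.1 Analytic sources at every allocation

The example uses smooth bump functions. Analytic sources cannot produce it, even when the primary map is singular.

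**Theorem 5 (analytic finite-fibre law).** Let $\Theta\subset\mathbb R^d$ be a compact box. Let $T,G_0,\dots,G_s$ be real-analytic near $\Theta$, and suppose every fibre of $G_0$ in $\Theta$ is finite. There are $C,\gamma>0$, depending on the box and the maps, such that every allocation satisfies

$$
\mathcal P\le\mathcal R\le\mathcal R_{\rm LS}\le C\,\mathcal P+Ce^{-n^\gamma}.
$$

Cusps and degenerate Fisher information are allowed, and the auxiliary sources need no structure. The polynomial tangency family of [1, Theorem 5] is one instance. There the known gain $\varepsilon$ enters only through the real count $m\varepsilon^2$, so uniformity in the gain is automatic.

## 6 Shared directions and the largest entropy penalty

Let $U$ be any nonempty subset of the sphere $S^{d-1}$. For $R,k\ge0$, consider

$$
\theta=(\zeta,u)\in\{0,1\}\times U,\qquad T=\zeta,\qquad \mu=(\sqrt k\,u,\ \zeta Ru).
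$$

A *cap* is a set $\{u'\in U:\|u'-u\|\le(1+k)^{-1/2}\}$ with $u\in U$. Let $N_U$ be the least integer such that every cap can be covered by $N_U$ sets of diameter at most $(1+R)^{-1}$.

**Corollary 6 (calibration over an arbitrary direction set).** With constants depending only on $d$,

$$
\mathcal R\asymp\Phi(-R/2)\sqrt{N_U}.
$$

The minimax label error lies between $\mathcal R$ and $4\mathcal R$. For the whole sphere, $\sqrt{N_U}\asymp\{1+R^2/(1+k)\}^{(d-1)/4}$, which gives the comparison in [1, Eq. (37)]. The next result shows that the uncalibrated sphere is the worst case among all experiments.

**Theorem 7 (largest loss of the two-point bound).** For $D\ge2$, every experiment (1) satisfies

$$
\mathcal R\le C_D\,\mathcal P\,\{\log(\Delta^2/\mathcal P)\}^{(D-1)/4}.
$$

The exponent cannot be lowered.

## 7 Scope and implications for fusion design

Under Theorems 2 and 5, and above their remainder terms, an allocation reaches a given risk order exactly when every pair weight is at most of that order. Design then reduces to pairwise constraints on the counts. In model (9), for example, $8K^6\log n$ blocks from one source $j\notin\mathcal L$ make $\mathcal S^*=O(1/n)$, whatever the contact between branches. Theorem 4 shows that pairwise design can be too optimistic for very unequal counts, and Theorem 7 limits the error.

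The results give risk orders, not exact constants. They assume known Gaussian noise and nonadaptive counts, and the constants grow with $D$. The estimator in Theorem 1 comes from a minimax theorem. Least squares is explicit, but we make no claim about the cost of its global optimization.

## 8 Conclusion

In fixed dimension, the global risk of a Gaussian fusion experiment is determined by pair weights and the entropy of competing cells. Tangency changes which pairs are hardest, but does not invalidate the two-point law. That law fails when many distinguishable competitors are equally hard, and formula (3) measures the resulting penalty.

# Appendices: complete proofs

| Main result | Complete proof |
|---|---|
| Theorem 1 | S1.1–S1.4 |
| Theorem 2 | S1.5, S2.1 |
| Corollary 3 | S2.2 |
| Theorem 4 | S3 |
| Theorem 5 | S1.5, S4 |
| Corollary 6 | S5.1 |
| Theorem 7 | S5.2 |

The constants $c,C>0$ may change from line to line. They have only the dependence allowed in the result being proved.

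## S1 The entropy formula

### S1.1 Elementary facts

Let $p_\theta$ be the density of $Y$ and $\phi$ the standard normal density on $\mathbb R^D$. Put $\Psi(x)=\Phi(-\sqrt x/2)$. Mills' ratio and its monotonicity give, for $x,y\ge0$,

$$
\Psi(x)\asymp(1+x)^{-1/2}e^{-x/8},\qquad \Psi(x+y)\le e^{-y/8}\Psi(x). \tag{S1.1}
$$

In particular, a bounded change in $x$ changes $\Psi(x)$ by a bounded factor. By the definition of $\mathcal P$,

$$
\rho(\theta,\theta')\le\sqrt D\quad\Longrightarrow\quad|T(\theta)-T(\theta')|\le\omega:=2\sqrt{\mathcal P/\Psi(D)}. \tag{S1.2}
$$

This applies to any two parameters in one cell. We also use that lattice sums $\sum_z(1+\|z-x\|)^Ce^{-c\|z-x\|}$ are bounded uniformly in $x$.

### S1.2 Lower bound

Fix a random pair as in (3), and an estimator $\hat T$ with maximal risk $\bar{\mathcal R}$. Write $\rho=\rho(\vartheta,\vartheta')$. Let $e^{-\iota}$ be the conditional probability of the realized value of $Q(\vartheta')$ given $\vartheta$, and define $\iota'$ symmetrically. Then $\mathbb E\iota$ and $\mathbb E\iota'$ are the two entropies in (3). For $g\ge0$,

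$$
\mathbb E\big[e^{\iota}g(\vartheta,Q(\vartheta'))\mid\vartheta\big]\le\sum_zg(\vartheta,z). \tag{S1.3}
$$

Set $\kappa=\min(\iota,\rho/2)$ and $\kappa'=\min(\iota',\rho/2)$. Since $\rho\ge\|Q(\vartheta')-\mu(\vartheta)\|-\sqrt D$, inequality (S1.3) gives

$$
\mathbb E(\iota-\kappa)\le\mathbb Ee^{\iota-\rho/2}\le C, \tag{S1.4}
$$

and likewise for $\iota'-\kappa'$.

Let $B$ be the unit ball centred at $\bar\mu=\{\mu(\vartheta)+\mu(\vartheta')\}/2$. If $y\in B$, then $Q(\vartheta')$ lies within $2+\sqrt D$ of $2y-\mu(\vartheta)$. Hence (S1.3) gives $\mathbb E[e^\kappa\mathbf 1_B(y)\mid\vartheta]\le C$ for every $y$, and

$$
\mathbb E\int_Be^\kappa p_\vartheta\,\{\hat T-T(\vartheta)\}^2\,dy\le C\bar{\mathcal R}.
$$

Add the mirror inequality and use $(\hat T-a)^2+(\hat T-b)^2\ge(a-b)^2/2$. This gives

$$
\mathbb E\Big[\{T(\vartheta)-T(\vartheta')\}^2\int_B\min(e^\kappa p_\vartheta,\,e^{\kappa'}p_{\vartheta'})\,dy\Big]\le C\bar{\mathcal R}. \tag{S1.5}
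$$

Write $y=\bar\mu+v$, and let $v_1$ be the coordinate of $v$ along $\mu(\vartheta')-\mu(\vartheta)$. Any axis will do if $\rho=0$. We have $\kappa-\kappa'=\rho v_*$ for some $|v_*|\le\frac12$. The minimum in (S1.5) equals

$$
\phi(v)\exp\Big\{-\frac{\rho^2}8+\frac{\kappa+\kappa'}2-\frac{\rho|v_1-v_*|}2\Big\}.
$$

The part of the unit ball where $|v_1-v_*|\le1/(4+4\rho)$ has volume at least $c/(1+\rho)$. By (S1.1), the integral is therefore at least $ce^{(\kappa+\kappa')/2}\Psi(\rho^2)$. Jensen's inequality and (S1.4) now give

$$
\bar{\mathcal R}\ge c\,\mathbb E\big[we^{(\kappa+\kappa')/2}\big]\ge c\exp\{\mathbb E\log w+\tfrac12\mathbb E\iota+\tfrac12\mathbb E\iota'\}.
$$

Thus $\mathcal R\ge c\mathcal V$.

### S1.3 Overlap of two cells

Let $z\ne z'$ be occupied cells, $\bar z=(z+z')/2$ and $u=z'-z$. Let $f$ be a finite positive combination, or a supremum, of densities $p_\theta$ with $Q(\theta)=z$. Let $f'$ be such a function for $z'$. We claim that

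$$
\int\min(f,f')\,dy\le\frac{C\sqrt{f(\bar z)f'(\bar z)}}{\|z-z'\|}. \tag{S1.6}
$$

If $Q(\theta)=z$, then $\mu(\theta)=z+e$ with $\|e\|\le\sqrt D/2$, so

$$
p_\theta(\bar z+v)=p_\theta(\bar z)e^{-\|v\|^2/2+\langle v,e\rangle-\langle v,u\rangle/2}\le Cp_\theta(\bar z)e^{-\|v\|^2/4-\langle v,u\rangle/2}.
$$

The inequality passes to $f$. It holds for $f'$ with $-u$ in place of $u$. With $\lambda=\log\{f(\bar z)/f'(\bar z)\}$, we obtain

$$
\min(f,f')(\bar z+v)\le C\sqrt{f(\bar z)f'(\bar z)}\;e^{-\|v\|^2/4}\,e^{-|\langle v,u\rangle-\lambda|/2}.
$$

The last factor integrates to $4/\|u\|$ along $u$. The Gaussian factor controls the other directions. This proves (S1.6).

Let $L_{zz'}$ be the supremum of $\{T(\theta)-T(\theta')\}^2$ over $Q(\theta)=z$ and $Q(\theta')=z'$. Call $(z,z')$ *active* if $L_{zz'}>16\omega^2$. By (S1.2), an active pair has $z\ne z'$, and all its target gaps are at least $\sqrt{L_{zz'}}/2$.

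For $\theta,\theta'$ in two such cells, $\|\bar z-\mu(\theta)\|^2+\|\bar z-\mu(\theta')\|^2\ge\rho^2/2$ and $1+\rho\le C\|z-z'\|$. With (S1.1), this gives

$$
\frac{L_{zz'}\sqrt{p_\theta(\bar z)p_{\theta'}(\bar z)}}{\|z-z'\|}\le Cw(\theta,\theta'). \tag{S1.7}
$$

### S1.4 Upper bound

Fan's minimax theorem [16] allows the minimum and supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set in one variable, and concave in the other. Estimators with values in $[\inf T,\sup T]$ form a weak-$*$ compact convex subset of $L^\infty(\mathbb R^D)$. Each risk is convex and weak-$*$ lower semicontinuous on this set. Hence $\mathcal R$ is the supremum of the Bayes risks of finitely supported priors $\pi$.

Fix $\pi$ and put $f_z=\sum_{Q(\theta)=z}\pi(\theta)p_\theta$. Choose a cell maximizing $f_z(Y)$ and report the target of a fixed parameter in it. The probability that the true cell is $z$ and the chosen cell is $z'$ is at most $\int\min(f_z,f_{z'})$. By (S1.6), the Bayes risk is at most

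$$
16\omega^2+C\Sigma,\qquad \Sigma=\sum_{(z,z')\text{ active}}\frac{L_{zz'}\sqrt{f_z(\bar z)f_{z'}(\bar z)}}{\|z-z'\|}. \tag{S1.8}
$$

Since $\omega^2\le C\mathcal P\le C\mathcal V$, it remains to bound $\Sigma$. We may assume $\Sigma>0$.

Draw $(z,z')$ with probability proportional to its term in $\Sigma$. Given this pair, draw $\vartheta$ from cell $z$ with probabilities $\pi(\theta)p_\theta(\bar z)/f_z(\bar z)$. Independently draw $\vartheta'$ from cell $z'$ in the same way. Let $\alpha$ and $\alpha'$ be the probabilities of the realized values of $(\vartheta,Q(\vartheta'))$ and $(\vartheta',Q(\vartheta))$. By construction and (S1.7),

$$
\sqrt{\alpha\alpha'}=\frac{L_{zz'}\sqrt{\pi(\vartheta)\pi(\vartheta')p_\vartheta(\bar z)p_{\vartheta'}(\bar z)}}{\Sigma\,\|z-z'\|}\le\frac C\Sigma\,w(\vartheta,\vartheta')\sqrt{\pi(\vartheta)\pi(\vartheta')}.
$$

Take logarithms and expectations. We have $\mathbb E\log\alpha=-\operatorname{Ent}(\vartheta,Q(\vartheta'))$, and Gibbs' inequality gives $\mathbb E\log\pi(\vartheta)\le-\operatorname{Ent}(\vartheta)$. The same holds with the two parameters exchanged. Therefore

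$$
\log\Sigma\le\log C+\mathbb E\log w+\tfrac12\operatorname{Ent}(Q(\vartheta')\mid\vartheta)+\tfrac12\operatorname{Ent}(Q(\vartheta)\mid\vartheta').
$$

Thus $\Sigma\le C\mathcal V$, which completes the proof of Theorem 1. ∎

### S1.5 A bound for least squares

Fix the true parameter $\theta$. If $Q(\hat\theta)=z'$, then $p_\theta(Y)\le f'(Y)$, where $f'=\sup_{Q(\theta')=z'}p_{\theta'}$. This event has probability at most $\int\min(p_\theta,f')$. Applying (S1.6) and (S1.7) to the active pairs bounds the risk at $\theta$ by $16\omega^2+CW(\theta)$.

If $\rho>R_0$, then $w\le\Delta^2e^{-R_0^2/16}e^{-\rho^2/16}$, and the last factor has a bounded sum over cells. Hence, for every $R_0>0$,

$$
\mathcal R_{\rm LS}\le C\Big\{\mathcal P+\Delta^2e^{-R_0^2/16}+\sup_\theta\sum_z\ \sup_{Q(\theta')=z,\ \rho(\theta,\theta')\le R_0}w(\theta,\theta')\Big\}. \tag{S1.9}
$$

## S2 Immersed branches with arbitrary contact

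### S2.1 The two-point law

Cover $\Theta$ by at most $C$ compact convex subsets of diameter at most $K^{-2}$, called charts. For $a,b$ in one chart, Taylor's formula gives $\|G_0(b)-G_0(a)\|\ge\|b-a\|/(2K)$. Thus

$$
\sqrt n\,\|b-a\|\le2K\rho(a,b). \tag{S2.1}
$$

Put $E(a,b)=\mu(b)-\mu(a)-\mu'(a)(b-a)$ and $R_0=n/(16K^3\sqrt{n+m})$. The auxiliary sources satisfying (7) contribute at most $K\|b-a\|\rho(a,b)$ to $\|E(a,b)\|$. The other sources contribute at most $\frac K2\sqrt{n+m}\,\|b-a\|^2$. By (S2.1),

$$
\|E(a,b)\|\le\frac{\sqrt n\,\|b-a\|}{8KR_0}\,\rho(a,b)\le\frac{\rho(a,b)^2}{4R_0}. \tag{S2.2}
$$

Fix $\theta\in\Theta$ and a chart, and let $a$ minimize $\rho(\theta,\cdot)$ on the chart. Let $b$ be a point of the chart with $\rho(\theta,b)\le R_0$. Write $\delta=\rho(a,b)$, so that $\delta\le2R_0$.

*Distance to the competitor.* The chart is convex, so $\langle\mu(\theta)-\mu(a),\mu'(a)(b-a)\rangle\le0$. Expanding the square and using (S2.2),

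$$
\rho(\theta,b)^2\ge\rho(\theta,a)^2+\delta^2-2R_0\|E(a,b)\|\ge\rho(\theta,a)^2+\delta^2/2. \tag{S2.3}
$$

*Target variation within the chart.* By (S2.1), $\sqrt n\|b-a\|\le4KR_0$. The first bound in (S2.2) then gives $\|E\|\le\rho/2$ for any two points of the segment $a_\tau=a+\tau(b-a)$, $0\le\tau\le1$. The speed $v(\tau)=\|\mu'(a_\tau)(b-a)\|$ therefore satisfies

$$
\tau v(\tau)\le\tfrac32\rho(a,a_\tau)\le3\tau v(0),\qquad v(0)\le\tfrac32\delta .
$$

The image of the segment has length at most $5\delta$. Cut it into at most $1+5\delta$ arcs of length at most one. Then (S1.2) gives $|T(a)-T(b)|\le(1+5\delta)\omega$.

Combining this with (S2.3) and (S1.1),

$$
w(\theta,b)\le\big\{2w(\theta,a)+(1+5\delta)^2\omega^2\big\}e^{-\delta^2/16}\le C\mathcal P(1+\delta)^2e^{-\delta^2/16}.
$$

Here $\delta=\|\mu(b)-\mu(a)\|$ with $a$ fixed, so the sum over cells is at most $C\mathcal P$. Summing over the charts and applying (S1.9) proves Theorem 2. ∎

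### S2.2 The amplitude model

Write $\rho_*^2=n\|\Gamma(b)-\Gamma(b')\|^2+\|b-b'\|^2H(r)$.

*Lower bound.* Put $\tau=\frac12\{q(b)-q(b')\}\chi(r)$. The parameters $(r,b,\tau)$ and $(r,b',-\tau)$ are admissible and have distance $\rho_*$. Hence $\mathcal R\ge\mathcal S^*$. Two parameters that differ only by $t=\pm T_*(1+n)^{-1/2}$ give $\mathcal R\ge c/(1+n)$.

*Enlargement.* The loss is bounded, so assume $n\ge2$. Use the coordinate $x=t-q(b)\chi(r)$, and enlarge the parameter set to

$$
(r,b,x)\in J\times I\times[-2K^2,2K^2].
$$

The target $x+q(b)\chi(r)$ is Lipschitz, and the primary map is a $C^2$ immersion. Below, $\mathcal P$ and $\mathcal R_{\rm LS}$ refer to this larger experiment.

*A heavily sampled source without the radius coordinate.* Suppose $n_j>n$ for some $j\notin\mathcal L$. We have

$$
\|b-b'\|\le K\|a_j(r)b-a_j(r')b'\|+C|r-r'|.
$$

Hence $\sqrt n\|\theta-\theta'\|\le C\rho(\theta,\theta')$ for all pairs. Since $\rho(\hat\theta,\theta)\le2\|Y-\mu(\theta)\|$, it follows that $\mathcal R_{\rm LS}\le C/n$.

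*All other allocations.* Now suppose $n_j\le n$ for all $j\notin\mathcal L$. The first-order Taylor remainder of $a_j(r)b$ is at most $C|r-r'|\,\|\theta-\theta'\|$. So the auxiliary sources in $\mathcal L$ satisfy (7), with a larger constant. Theorem 2 applies with $m\le sn$ and gives $\mathcal R_{\rm LS}\le C\mathcal P+C/n$. It remains to show that every pair has $w\le C(\mathcal S^*+1/n)$.

For a pair $(r,b,x),(r',b',x')$ at distance $\rho$, the target gap is at most

$$
|q(b)-q(b')|\,|\chi(r)|+C\rho/\sqrt n. \tag{S2.4}
$$

If $\|b-b'\|\le K^{-2}$, the first term is also at most $C\rho/\sqrt n$, as in (S2.1). Then $w\le C/n$, because $\rho^2\Psi(\rho^2)$ is bounded. The bound $w\le C/n$ also holds if $\rho^2>8\log n$. Assume therefore that $\|b-b'\|>K^{-2}$ and $\rho^2\le8\log n$.

Put $N_L=\sum_{j\in\mathcal L}n_j$, $v_j=\sqrt{n_j}a_j(r)$ and $v_j'=\sqrt{n_j}a_j(r')$. Then every $n_j\le N_L$, and

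$$
|r-r'|\le\rho/\sqrt{N_L},\qquad \rho_*\le\rho+K\|v-v'\|.
$$

The Lipschitz bound on $a_j$ gives $\|v-v'\|\le C\rho$. Consequently $\|v\|\le K^2\rho_*\le C\rho$.

Taking $h=-a_j'(r)/K^2$ in $0\le a_j(r)+a_j'(r)h+Kh^2/2$ gives Glaeser's bound $a_j'(r)^2\le2K^2a_j(r)$. Taylor's formula now yields

$$
|v_j-v_j'|\le Cn_j^{1/4}\sqrt{v_j}\,|r-r'|+C\sqrt{n_j}\,|r-r'|^2\le Cn^{-1/4}\log n.
$$

Thus $\rho_*^2\le\rho^2+C$, so $\Psi(\rho^2)\le C\Psi(\rho_*^2)$. With (S2.4), this gives $w\le C(\mathcal S^*+1/n)$ and proves Corollary 3. ∎

### S2.3 Specialization to nonparallel finite fibres

Assume the hypotheses of [1, Theorem 1], and let constants depend on the curve. Clearly $\mathcal S\le\mathcal S^*$.

As above, terms of (10) with $|b-b'|\le K^{-2}$ or $\rho_*^2>8\log n$ are $O(1/n)$. In the other terms, $H(r)\le C\log n$ and $\varepsilon:=\|\Gamma(b)-\Gamma(b')\|\le\rho_*/\sqrt n$. The map $(b,b')\mapsto\Gamma(b)-\Gamma(b')$ has finitely many off-diagonal zeros and has rank two at each. For large $n$, the pair $(b,b')$ is therefore within $C\varepsilon$ of such a zero, as in [1, Eq. (7)].

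Moving to that zero changes the target gap by at most $C\rho_*/\sqrt n$. It raises $\rho_*^2$ by at most $C\varepsilon H(r)\le C$. Hence $\mathcal S^*\le C\{\mathcal S+(1+n)^{-1}\}$.

## S3 The auxiliary-count threshold

*Construction.* Let $\Gamma:[-2,2]\to\mathbb R^2$ be a $C^\infty$ immersed curve with one loop and with $\{-1,1\}$ as its only multiple fibre. Choose it so that

$$
\Gamma(1+u)=(u,0),\qquad\Gamma(-1+u)=(0,u)\qquad(|u|\le\tfrac14).
$$

For $k\ge1$, put

$$
\nu_k=2^{4^k},\qquad m_k=\lceil\nu_k^2/\log\nu_k\rceil,\qquad\delta_k=\nu_k/m_k,\qquad h_k=\nu_k^{-1/16}.
$$

Take $C^\infty$ functions $\alpha,\beta,\eta$ with values in $[0,1]$. Let $\alpha,\beta$ be supported in $(\frac34,\frac54)$, with $\alpha(1)=1$ and $\beta=1$ on the support of $\alpha$. Let $\eta(b)=1$ for $b\le-\frac12$ and $\eta(b)=0$ for $b\ge\frac12$. Set

$$
\chi(r)=\sum_kh_k\alpha(2^kr),\qquad\psi(r)=\sum_k\delta_k\beta(2^kr).
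$$

The summands have disjoint supports. Both sums are $C^\infty$, because $h_k$ and $\delta_k$ decay faster than every power of $2^{-k}$. On $[0,1]\times[-2,2]$, define

$$
G_0=(r,\Gamma(b)),\qquad G_1=\eta(b)\psi(r)+\tfrac12\{1-\eta(b)\}(b-1)^2,\qquad T=\eta(b)\chi(r).
$$

Use the counts $(n,m)=(\nu_k,m_k)$ with $k$ large. Put $R^2=n\delta_k=\log n+o(1)$ and $\epsilon=h_k^2\Psi(R^2)\asymp n^{-1/4}(\log n)^{-1/2}$.

*Every pair has weight at most $C\epsilon$.* As in S2.2, $w\le C/n$ if $\rho^2>8\log n$ or if $|b-b'|$ is below a fixed constant. By compactness, every other pair can be ordered so that $|b+1|\le\frac14$ and $b'=1+u$ with $|u|\le\frac14$. Its target gap is $\chi(r)$, and

$$
\rho^2\ge nu^2+m\{u^2/2-\psi(r)\}^2=n\{2\psi(r)-\delta_k\}+m\{u^2/2-\psi(r)+\delta_k\}^2. \tag{S3.1}
$$

If $\chi(r)>0$, then $\chi(r)\le h_l$ and $\psi(r)=\delta_l$ for some $l$. There are three cases.

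- If $l=k$, then $\rho^2\ge R^2$ and $w\le\epsilon$.
- If $l>k$, then $w\le h_{k+1}^2=n^{-1/2}$.
- If $l<k$, then $\delta_l\ge2\delta_k$, so $\rho^2\ge3R^2$ and $w\le Cn^{-3/8}$.

Thus $\mathcal P\le C\epsilon$.

*Many pairs have weight at least $c\epsilon$.* Compare $(2^{-k},-1)$ with the points $(2^{-k},1+2i/\sqrt n)$, for integers $1\le i\le\sqrt R$. These points lie in distinct cells, and each target gap is $h_k$. Equality holds in (S3.1), so

$$
\rho^2=R^2+4i^4/R^2\le R^2+4.
$$

Every such pair has weight at least $c\epsilon$, so $\mathcal P\asymp\epsilon$. Theorem 1 and (5) give $\mathcal R\ge cR^{1/4}\epsilon$, which proves Theorem 4. ∎

## S4 Analytic sources

### S4.1 Results used

We use three standard results, found in [14, Theorems 4.4, 3.14 and 6.4].

**(A) Normal crossings.** Let $f\not\equiv0$ be analytic on $\mathbb R^N$. Every compact subset of $\mathbb R^N$ is covered by finitely many images of compact sets under analytic maps from $N$-dimensional analytic manifolds, such that each pullback of $f$ is, in suitable local coordinates, a monomial times a nonvanishing analytic function.

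**(B) Bounded fibres.** For a map analytic near a compact box, the fibres in the box have a bounded number of connected components.

**(C) Łojasiewicz's inequality.** Let $f,h\ge0$ be analytic near a compact box, and suppose $f=0$ implies $h=0$ on the box. Then $h\le Cf^{\beta_0}$ there, for some $\beta_0>0$.

On $\Theta^2$, put $g_j=\|G_j(\theta)-G_j(\theta')\|^2$ and $L=\{T(\theta)-T(\theta')\}^2$. Map $\mathbb R^{2d}$ onto $\Theta^2$ by rescaled coordinatewise sines. Apply (A) to the product of those pullbacks of $L,g_0,\dots,g_s$ that are not identically zero. By unique factorization of analytic germs, each factor is again a monomial times a nonvanishing function.

Compactness gives finitely many analytic maps $\sigma:[-1,1]^{2d}\to\Theta^2$ whose images cover $\Theta^2$. Each of $L\circ\sigma$ and $g_j\circ\sigma$ is either zero or of the form $u(y)|y^\alpha|$, with $u$ positive and analytic near the cube.

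Fix an integer $A\ge1$ such that all these monomials have degree at most $A$, all $u\ge1/A$, and all $\log u$ are $A$-Lipschitz in the maximum norm.

### S4.2 Heavily sampled sources

Let $\ell\ge1$. Call source $j$ *heavy* if $n_j>A\ell^{A+1}$, and *light* otherwise. Split $\rho^2=\rho_{\rm h}^2+\rho_{\rm l}^2$ accordingly. We claim that

$$
\rho^2\le\ell\quad\Longrightarrow\quad w\le C\mathcal P\,(1+\rho_{\rm h}^2)^Ae^{-\rho_{\rm h}^2/8}, \tag{S4.1}
$$

with $C$ independent of $\ell$ and of the counts.

Write the pair as $\sigma(y)$. For a heavy source with $g_j\circ\sigma\not\equiv0$, we have $g_j\le\ell/n_j<A^{-1}\ell^{-A}$. Its monomial is thus smaller than $\ell^{-A}$, and so contains a variable with $|y_i|<1/\ell$.

Multiply every coordinate with $|y_i|<1/\ell$ by $\lambda=(1+\rho_{\rm h}^2)^{-1}$. The new point $\tilde y$ lies in the cube, so $\sigma(\tilde y)$ is another pair of parameters. In passing from $y$ to $\tilde y$:

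- each factor $u$ changes by a ratio in $[e^{-A/\ell},e^{A/\ell}]$;
- each monomial is multiplied by a number in $[\lambda^A,1]$;
- each heavy monomial is multiplied by at most $\lambda$.

Since $\rho_{\rm l}^2\le\ell$, the new pair has squared distance at most

$$
e^{A/\ell}(\lambda\rho_{\rm h}^2+\rho_{\rm l}^2)\le\rho_{\rm l}^2+C.
$$

Its squared target gap is at least $e^{-A}\lambda^AL$. Hence $\mathcal P\ge c\lambda^AL\,\Psi(\rho_{\rm l}^2)$. By (S1.1), the original pair has $w\le L\,\Psi(\rho_{\rm l}^2)e^{-\rho_{\rm h}^2/8}$. These two inequalities prove (S4.1).

### S4.3 Lightly sampled sources

By (B), there is $k\ge2$ such that every fibre of $G_0$ has fewer than $k$ points. On $\Theta^k$, apply (C) to

$$
f=\sum_{i<i'}\|G_0(\theta_i)-G_0(\theta_{i'})\|^2,\qquad h=\prod_{i<i'}\|\theta_i-\theta_{i'}\|^2.
$$

This gives $\beta>0$ with the following property. Among any $k$ parameters whose $G_0$-values are pairwise within $\sqrt{D/n}$, two are within $Cn^{-\beta}$. By taking a maximal separated subset, we see that the parameters sharing the primary coordinates of $Q$ are covered by fewer than $k$ balls of radius $Cn^{-\beta}$.

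Take $\ell=n^{2\gamma}$, where $\gamma>0$ satisfies $\gamma(A+1)\le\min(\beta,\frac14)$. For large $n$, the primary source is heavy. On each of the balls above, the light coordinates of $\mu$ vary by at most $C\ell^{(A+1)/2}n^{-\beta}\le C$. So once the heavy coordinates of an occupied cell are fixed, its light coordinates take at most $C$ values.

Summing (S4.1) over the heavy coordinates now bounds the sum in (S1.9), with $R_0^2=\ell$, by $C\mathcal P$. Therefore $\mathcal R_{\rm LS}\le C\mathcal P+Ce^{-n^{2\gamma}/16}$ for large $n$. Bounded $n$ are covered by $\mathcal R_{\rm LS}\le\Delta^2$. This proves Theorem 5. ∎

## S5 Entropy penalties

### S5.1 Arbitrary direction sets

Only pairs $(0,u),(1,u')$ have positive weight, and for them $\rho^2=R^2+k\|u-u'\|^2$.

Choose a cap that requires $N_U$ covering sets, and let $u$ be its centre. Every $u'$ in the cap gives $w\ge c\Psi(R^2)$. The directions $u'$ for which $(1,u')$ lies in a given cell form a set of diameter at most $C/(1+R)$. The cap therefore occupies at least $cN_U$ cells, and (5) gives $\mathcal V\ge c\sqrt{N_U}\,\Psi(R^2)$.

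Conversely, $w\le\Psi(R^2)e^{-k\|u-u'\|^2/8}$. The last factor has a bounded sum over the first $d$ coordinates of the competitor's cell. For a competitor with label zero, these coordinates determine the cell. Hence $W(1,u')\le C\Psi(R^2)$.

For a competitor with label one, these coordinates confine the direction to at most $C$ caps. This leaves at most $CN_U$ cells, so $W(0,u)\le CN_U\Psi(R^2)$. Inequality (6) and Theorem 1 prove Corollary 6. ∎

### S5.2 The largest penalty

Let $M(z,z')$ be the supremum of $w$ over the two cells, and let $\|M\|$ be its operator norm on $\ell^2(\mathbb Z^D)$. Write $\pi_z$ for the prior mass of cell $z$. By (S1.7), the sum in (S1.8) satisfies

$$
\Sigma\le C\sum_{z,z'}M(z,z')\sqrt{\pi_z\pi_{z'}}\le C\|M\|.
$$

Thus $\mathcal R\le C\mathcal P+C\|M\|$.

For $R=100\sqrt D\,2^i$, $i\ge0$, let $M_R$ keep the entries with $R\le\|z-z'\|<2R$. The remaining entries form a matrix of norm at most $C\mathcal P$. We show that

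$$
\|M_R\|\le C\mathcal PR^{(D-1)/2}. \tag{S5.1}
$$

*Reduction to two blocks.* Partition $\mathbb Z^D$ into blocks by a grid of cubes of diameter $R/20$. In $M_R$, each block interacts with at most $C$ others. It suffices to bound the Hilbert–Schmidt norm between two interacting blocks.

Let $\mathcal A,\mathcal B$ be the sets of parameters whose cells lie in these blocks. The means of each set have diameter at most $R/10$. Distances between the two sets lie in $[R/2,3R]$. On each set, $T$ varies by at most $\omega_R=2\{\mathcal P/\Psi(R^2/100)\}^{1/2}$. Let $g$ be the supremum of the target gaps between $\mathcal A$ and $\mathcal B$.

If $g\le4\omega_R$, then by (S1.1) each of the at most $CR^{2D}$ entries is at most $16\mathcal Pe^{-3R^2/100}$. The Hilbert–Schmidt norm is then at most $C\mathcal P$.

Otherwise all the gaps lie in $[g/2,g]$. With $\rho_0=\inf_{\mathcal A\times\mathcal B}\rho$, every pair in $\mathcal A\times\mathcal B$ then satisfies

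$$
w\le4\mathcal Pe^{-(\rho^2-\rho_0^2)/8}. \tag{S5.2}
$$

*Counting nearly closest pairs.* Fix $t\ge0$. Take two pairs in $\mathcal A\times\mathcal B$ with $\rho^2\le\rho_0^2+t$, and denote their means by $(a,b)$ and $(a',b')$. Put

$$
u=b-a,\quad u'=b'-a',\quad\bar u=\tfrac12(u+u'),\quad\delta=\tfrac12(a'+b'-a-b).
$$

Both $b'-a=\bar u+\delta$ and $b-a'=\bar u-\delta$ have norm at least $\rho_0$. Also $\|\bar u\|^2\le\rho_0^2+t-\frac14\|u-u'\|^2$. Hence

$$
\tfrac14\|u-u'\|^2+2|\langle\bar u,\delta\rangle|\le\|\delta\|^2+t. \tag{S5.3}
$$

Let $e$ be the unit direction of one displacement from $\mu(\mathcal A)$ to $\mu(\mathcal B)$. Then $\langle\bar u,e\rangle\ge3R/10$, $\|\bar u\|\le3R$ and $\|\delta\|\le R/10$. Project the midpoints of all pairs onto $e^\perp$, and cover the projections by $CR^{D-1}$ sets of diameter one.

Suppose the two midpoints project into the same set, and put $\delta_1=\langle\delta,e\rangle$. Then (S5.3) gives

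$$
\tfrac35R|\delta_1|-6R\le\tfrac1{10}R|\delta_1|+1+t.
$$

So $\|\delta\|\le C(1+t)$. Using (S5.3) again, $\|u-u'\|\le C(1+t)$, and thus $\|a-a'\|+\|b-b'\|\le C(1+t)$. It follows that at most $CR^{D-1}(1+t)^{2D}$ pairs of cells contain a pair with $\rho^2\le\rho_0^2+t$.

By (S5.2), the squared Hilbert–Schmidt norm is at most

$$
C\mathcal P^2R^{D-1}\sum_{t=0}^\infty(2+t)^{2D}e^{-t/4}.
$$

This proves (S5.1).

*Summation over scales.* Put $R_*^2=64\log(\Delta^2/\mathcal P)$, and note that $\Delta^2/\mathcal P\ge8$. Since $D\ge2$, summing (S5.1) over the scales $R\le R_*$ gives at most $C\mathcal PR_*^{(D-1)/2}$. For $R>R_*$, row sums give

$$
\|M_R\|\le C\Delta^2R^De^{-R^2/32}\le C\mathcal PR^De^{-R^2/64}.
$$

These terms sum to at most $C\mathcal P$, which proves the inequality in Theorem 7.

For sharpness, apply Corollary 6 with $U=S^{D-1}$ and $k=0$, and discard the pure-noise calibration coordinates. Then $\Delta=1$ and $\mathcal P=\Phi(-R/2)/4$. As $R\to\infty$,

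$$
\mathcal R/\mathcal P\asymp R^{(D-1)/2}\asymp\{\log(1/\mathcal P)\}^{(D-1)/4}.\qquad∎
$$

## References

1. A. Rasooli and M. S. Narimani. Global minimax risk and acquisition laws for heterogeneous information fusion. arXiv:2609.06637, 2026.
2. G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13(2):203–210, 1963.
3. D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22:238–270, 1994.
4. Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation I: General theory. *Ann. Statist.* 54:1–24, 2026.
5. T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32:552–576, 2004.
6. A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Inf. Inference* 9:423–453, 2020.
7. K. Yang and Y. Wu. Exact global minimax risk near nonidentification. arXiv:2610.32546, 2026.
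8. L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1:38–53, 1973.
9. L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65:181–237, 1983.
10. A. Goldenshluger, A. Juditsky and A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Stat.* 9:1645–1712, 2015.
11. M. D. Donsker and S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. *Proc. Natl. Acad. Sci. USA* 72:780–783, 1975.
12. M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.* 72:21–37, 1995.
13. H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93:418–491, 1959.
14. E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67:5–42, 1988.
15. S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
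16. K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39:42–47, 1953.
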